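\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_{\mathbb{S}}}
\newcommand{\Rmax}{\mathfrak{R}^{\max}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Parent Regularization Replaces Pruning in Piecewise-Linear Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The regression trees of Lefakis, Zadorozhnyi and Blanchard fit each node by ridge regression centred at the solution of its parent. Experiments indicate that this penalty prevents overfitting, but bounds that count leaves cannot account for its effect. We determine how strong the penalty has to be. For depth at most $H$, with $D$ split features and $d$ regression features, the critical value is $\min(H,D)^2+\min(H,d)$, up to logarithmic factors. Above it all trees generalize, whatever their number of leaves and however their splits were chosen. Below it some splitting rule overfits, provided $H$ is at least logarithmic in the sample size $n$. The proof gives nearly matching bounds on the Rademacher complexity of the underlying class. We deduce that a single greedy tree, grown until no split remains, is strongly consistent for additive varying-coefficient models whenever the penalty tends to infinity and is $o(n)$. We also prove an oracle inequality that does not depend on $d$. It gives a problem that the fully grown tree learns at a polynomial rate and on which every tree with separately fitted leaves fails.
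\end{abstract}

\section{Introduction}

Regression trees are usually regularized through their size. Growth is stopped early or the tree is pruned, and the theory follows this practice by bounding the generalization error in terms of the number of leaves. For trees with linear models at the leaves this is restrictive, since every leaf then needs enough data to estimate its own model.

A different approach keeps the tree and ties each model to the one above it. The piecewise-linear regression tree (PLRT) algorithm of Lefakis, Zadorozhnyi and Blanchard \cite{LZB} adds the penalty $\lambda\|w-w_{\rm parent}\|^2$ to the least squares problem of every node. Its authors identify this penalty as the ingredient that made their trees generalize. Their bounds, however, are of order $\sqrt{\ell/n}$, up to logarithms, for $\ell$ leaves of bounded norm and $n$ observations. They do not use the link between parent and child, and they are void when $\ell$ is comparable to $n$.

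This raises the question whether the penalty can take the place of pruning, and how large it must be to do so. One might expect it to act like a minimum leaf size of $\lambda$. That is false, because a long chain of unbalanced splits applies the ridge step many times to nearly the same data and undoes the shrinkage. We show that the critical value is, up to logarithms,
\begin{equation}\label{eq:gamma}
\Gamma=\min(H,D)^2+\min(H,d),
\end{equation}
where $H$ bounds the depth, $D$ is the dimension of the split space and $d$ that of the regression space. Neither $n$ nor the number of leaves appears. If $d$ and $D$ are fixed, no limit on the depth is needed. If the depth is limited, $d$ can be arbitrary and $D$ enters only through its logarithm. We use this result to prove that the fully grown greedy tree is consistent, and that it can succeed where no pruning of a tree with separately fitted leaves can.

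\section{Related work}

Least squares trees and cost-complexity pruning are treated by Breiman et al.\ \cite{CART}. Karali\v{c} \cite{Kar} proposed using linear models in the splitting criterion, and Quinlan's M5 \cite{M5} blends the prediction of a leaf with those of its ancestors. For constant leaves and the squared loss, the rule studied here agrees below the root with the path smoothing option of LightGBM \cite{LGBM}.

The hierarchical shrinkage of Agarwal et al.\ \cite{HS} is a related rule with a different formula. They prove that it is a ridge regression on features built from the tree. Their statistical explanation is heuristic and assumes that the tree is independent of the responses. Mahler \cite{Mah} bounds the Rademacher complexity of norm balls over a fixed map of path features. Our difficulty is that the tree is chosen from the same data and may have $n$ leaves. Tan, Agarwal and Yu \cite{TAY} prove lower bounds for honest trees that average within leaves, and suggest hierarchical shrinkage as a remedy. Corollary~\ref{cor:sep} establishes such an advantage, in a different model from theirs.

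Guarantees for data-dependent trees control the size of the partition. This is so in Nobel's consistency theorem \cite{Nob}, in the analysis of CART on additive models by Klusowski and Tian \cite{KT}, and in its extension to the linear model trees PILOT \cite{PILOT}. It remains so in the recent oracle inequalities of Xu, Ghosh and Tan \cite{XGT}, whose estimation error is of order $\ell\log(nD)/n$. The pointwise rates of \cite{XCT} rely on a stopping rule. Golea et al.\ \cite{GBLM} replace $\ell$ by an effective number of leaves, which is still of order $n$ when each leaf holds one observation. Scornet, Biau and Vert \cite{SBV} treat fully grown trees inside a subsampled forest. We know of no earlier consistency theorem for a single fully grown greedy regression tree.

Measuring a model by its weights instead of its size follows Bartlett \cite{Bar} and Golowich, Rakhlin and Shamir \cite{GRS} on neural networks. Our decomposition of a tree into small pieces resembles the tree partitions used in data structures \cite{Fre}. As in \cite{LZB}, we combine subclasses by Maurer's inequality \cite{Mau}. Our bound on the training error of greedy splitting adapts the argument of \cite{KT}.

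Section~\ref{sec:setup} defines the algorithm and the model class. Section~\ref{sec:theory} states the complexity bounds and identifies the critical penalty. Section~\ref{sec:risk} treats consistency and rates, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Regression algorithm}

Let $\mathbb S=\{(x_i,\psi_i,y_i)\}_{i=1}^n$, $n\ge2$, consist of independent copies of $(x,\psi,y)\in\R^d\times\R^D\times\R$, with $\|x\|\le1$ and $|y|\le1$. Splits use $\psi$ and the linear models use $x$. The joint law is arbitrary, so $\psi$ may be a function of $x$, as in \cite{LZB}, but need not be. The case $d=1$, $x=1$ gives \emph{constant leaves}. The letters $c,C$ denote positive universal constants that may change between occurrences.

A \emph{half-space} is a set $\{\psi^j\ge t\}$ or $\{\psi^j<t\}$, and a \emph{box} is a finite intersection of half-spaces. In a tree $T$, the root has depth $0$ and cell $\R^D$. Each interior node $v$ divides its cell $A_v$ between two children by a half-space. We write $p(v)$ for the parent, $\partial T$ for the set of leaves, and $u\prec v$ if $u$ is a strict ancestor of $v$. Put $\cJ_v=\{i:\psi_i\in A_v\}$. The tree is \emph{proper} if no $\cJ_v$ is empty. A proper tree has at most $n$ leaves and depth less than $n$.

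For a box $A$ let $Q_A(w)=\sum_{i:\psi_i\in A}(y_i-\ip{w}{x_i})^2$ and $Q_A^*=\min_wQ_A(w)$. We abbreviate $Q_{A_v}$ to $Q_v$. Given $\lambda\ge1$, the \emph{parent-regularized weights} of $T$ are computed from the root down by
\begin{equation}\label{eq:fit}
w_v=\mathop{\rm argmin}_{w\in\R^d}\ Q_v(w)+\lambda\|w-w_{p(v)}\|^2,\qquad w_{p({\rm root})}=0 .
\end{equation}
The PLRT algorithm \cite{LZB}, with the Euclidean norms used in its experiments, grows $T$ greedily. At a node $v$ it considers the splits $\{\psi^j\ge\psi_k^j\}$, $k\in\cJ_v$, that leave both children nonempty. It takes one that minimizes the sum of the two children's optimal values in \eqref{eq:fit}. A node is a leaf if it has depth $H$ or admits no such split. Throughout, $1\le H\le n$. For $H=n$ the depth limit is never reached and the tree is \emph{fully grown}.

\subsection{Regression tree formalism}

For arbitrary weights $w=(w_v)$ on $T$, put $f_{T,w}(x,\psi)=\ip{w_l}{x}$, where $l$ is the leaf containing $\psi$. Define the increments and the \emph{energy} by
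\[
\Delta_v=w_v-w_{p(v)},\qquad \cE(w)=\sum_v\|\Delta_v\|^2 .
\]
A bar denotes clipping to $[-1,1]$. Our model class is
\[
\cF=\{\bar f_{T,w}:\ T\text{ has at most $n$ leaves and depth at most $H$},\ \ \cE(w)\le n/\lambda\}.
\]
It does not depend on the sample. We write $\hat f_T=\bar f_{T,w}$ for the weights \eqref{eq:fit}. The risk and the empirical risk under the squared loss are $L(f)$ and $L_n(f)$. Clipping increases neither.

\begin{lemma}\label{lem:energy}
The weights \eqref{eq:fit} satisfy, for every node $v$,
\begin{equation}\label{eq:energy}
\sum_{l\in\partial T,\ l\succeq v}Q_l(w_l)+\lambda\sum_{u\succ v}\|\Delta_u\|^2\le Q_v(w_v).
\end{equation}
Moreover $nL_n(f_{T,w})+\lambda\cE(w)\le n$. Hence $\hat f_T\in\cF$ for every proper tree of depth at most $H$.
\end{lemma}

\begin{proof}
By \eqref{eq:fit}, $Q_u(w_u)+\lambda\|\Delta_u\|^2\le Q_u(w_{p(u)})$. For two siblings with parent $p$, the right sides add up to $Q_p(w_p)$. Summing over $u\succ v$ gives \eqref{eq:energy}. At the root, use also $Q_{\rm root}(0)\le n$. \qed
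\end{proof}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Preliminaries and aim}

By Lemma~\ref{lem:energy}, a uniform bound over $\cF$ covers all splitting rules at once. For a class $\cG$ of functions with values in $[-1,1]$ and independent uniform signs $\sigma_i$, let
\[
\Rad(\cG)=\E_\sigma\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(x_i,\psi_i),\qquad \Rmax(\cG)=\sup_{\mathbb S}\Rad(\cG).
\]
We use the following known results.
\begin{enumerate}
\item[(F1)] Applying a $1$-Lipschitz map to each coordinate of a subset of $\R^n$ does not increase its Rademacher average. Consequently \cite{BM}, $Z=\sup_{g\in\cG}(L(g)-L_n(g))$ satisfies $\E Z\le8\Rmax(\cG)$. Also $Z\le\E Z+\sqrt{8\log(1/\delta)/n}$ with probability at least $1-\delta$.
\item[(F2)] For $M\ge4$, $\Rad(\cG_1\cup\dots\cup\cG_M)\le\max_j\Rad(\cG_j)+4\sqrt{(\log M)/n}$ \cite{Mau}.
\item[(F3)] If $\cG=-\cG$, then with probability at least $1-1/n$ all $g\in\cG$ satisfy
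\[
\E g^2\le\frac2n\sum_ig(x_i,\psi_i)^2+C\Big(\Rmax(\cG)^2\log^3n+\frac{\log n}n\Big).
\]
This is Theorem 1 of \cite{SST} for the loss $t\mapsto t^2$.
\item[(F4)] A sum of $m$ independent centred vectors of norm at most $2$ has norm at most $\sqrt{8mt}$ with probability at least $1-2e^{-t}$, in any dimension \cite{Pin}.
\end{enumerate}

\subsection{Rademacher complexity of trees of bounded energy}

\begin{theorem}\label{thm:rad}
Let
\[
\Psi=\sqrt{\frac{\min(H,D)\,\min(H,\sqrt\lambda)+\min(H,\sqrt{d\lambda})}{\lambda}} .
\]
\begin{enumerate}
\item[(a)] $\Rmax(\cF)\le C\,\Psi\sqrt{\log(2D\lambda)}$.
\item[(b)] If $H\ge12\log_2n$, then $\Rmax(\cF)\ge c\min(1,\Psi)$.
\end{enumerate}
\end{theorem}

Some condition on $H$ is needed in (b), since a tree of depth $H$ has at most $2^H$ leaves.

A union bound over all trees cannot prove (a), because their number is at least exponential in $n$. We instead cut each tree into small pieces and count only the ways in which the pieces divide the sample. The splits inside a piece are controlled by the energy. A second, coarser decomposition accounts for the linear models. Using two scales is what makes the contributions of $D$ and $d$ add instead of multiply.

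\subsection{The critical penalty}

Recall $\Gamma$ from \eqref{eq:gamma}, and put
\[
\varepsilon(\lambda)=\Big(\frac{\Gamma\log^2(2D\lambda)}{\lambda}\Big)^{1/4}.
\]

\begin{theorem}\label{thm:crit}
\begin{enumerate}
\item[(a)] For every distribution, with probability at least $1-\delta$, all proper trees of depth at most $H$ satisfy
\[
L(\hat f_T)\le L_n(\hat f_T)+C\varepsilon(\lambda)+\sqrt{8\log(1/\delta)/n}.
\]
The supremum of $L(\hat f_T)-L_n(\hat f_T)$ over these trees has expectation at most $C\varepsilon(\lambda)$.
\item[(b)] Suppose $H\ge12\log_2n$ and $\lambda\le c\,\Gamma$. There are a distribution with Bayes risk $1$, and a rule that chooses a proper tree $T$ of depth at most $H$ from the sample, such that $L_n(\hat f_T)\le1$ and $\E L(\hat f_T)\ge1+c$.
\item[(c)] If $n$ is odd, $H=n$, $D=n^2$ and $\lambda\le n^2/8$, the conclusion of (b) holds for the greedy PLRT rule with constant leaves.
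\end{enumerate}
\end{theorem}

\subsection{Discussion of the results}

\begin{remark}
Without a depth limit the critical penalty is $D^2+d$, once $n\ge\max(d,D)$. The square has a simple source. With $D$ features, a cell of about $D$ observations can be taken apart one observation at a time, in any order. A chain of $D$ ridge steps, each on about $D$ observations, moves the prediction by a constant as long as $\lambda\lesssim D^2$.
\end{remark}

\begin{remark}
Take constant leaves, a proper tree $T$ of depth at most $H$, and any pruning $T'$ of $T$. All weights and cell means lie in $[-1,1]$, so \eqref{eq:fit} gives $Q_v(w_v)\le Q_v^*+4\lambda$. By \eqref{eq:energy}, on the event of Theorem~\ref{thm:crit}(a),
\[
L(\hat f_T)\le\min_{T'}\frac1n\Big(\sum_{v\in\partial T'}Q_v^*+4\lambda|\partial T'|\Big)+C\varepsilon(\lambda)+\sqrt{8\log(1/\delta)/n}.
\]
The minimum is the cost-complexity criterion of \cite{CART}. It bounds the risk of the unpruned tree, whichever algorithm chose the splits.
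\end{remark}

\section{Risk of fully grown trees}\label{sec:risk}

\subsection{Consistency of the greedy algorithm}

Let $\mathcal A$ be the set of finite sums
\begin{equation}\label{eq:g}
g(x,\psi)=\ip{\theta_0}{x}+\sum_{k\ge1}\ip{\theta_k}{x}\,\mathbf 1\{\psi^{j_k}\ge t_k\},\qquad V(g)=\sum_{k\ge1}\|\theta_k\|.
\end{equation}
Its closure in $L^2$ contains every additive varying-coefficient model $\sum_j\ip{\beta_j(\psi^j)}{x}$ with square-integrable $\beta_j$. We measure the cost of the penalty on a single box by
\[
\eta_n=\frac1n\max_{A\text{ a box}}\ \min_{u\in\R^d}\big(Q_A(u)-Q_A^*+\lambda\|u\|^2\big).
\]

\begin{theorem}\label{thm:cons}
Let $\hat f$ be the output of the PLRT algorithm.
\begin{enumerate}
\item[(a)] For every $g\in\mathcal A$ and every integer $1\le K\le H$,
\[
\E L(\hat f)\le L(g)+\frac{10V(g)^2}{K}+80K^32^K\,\E\eta_n+C\varepsilon(\lambda).
\]
\item[(b)] Fix any distribution and let the tree be fully grown. If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then almost surely
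\[
\limsup_{n\to\infty}L(\hat f)\le\inf_{g\in\mathcal A}L(g).
\]
In particular, $\hat f$ is strongly consistent if the regression function lies in the $L^2$ closure of $\mathcal A$.
\end{enumerate}
\end{theorem}

\begin{remark}
For constant leaves $\eta_n\le\lambda/n$. Taking $\lambda=\sqrt n$ and $K=\lceil\frac14\log_2n\rceil$ gives $\E L(\hat f)\le L(g)+C(1+V(g)^2)/\log n$. This is the order obtained in \cite{KT} for CART stopped at a tuned depth. Here it holds for the fully grown tree when $D\le n^{1/5}$. It also holds for every depth limit $\log_2n\le H\le n^{1/10}$ when $\log D\le n^{1/10}$.
\end{remark}

\begin{remark}
A fixed $\lambda$ does not give consistency. Take constant leaves, $\psi$ uniform on $[0,1]$, and $y$ an independent sign. Before the updates at the leaves the empirical risk is at most $1$, and these updates multiply each residual by $\lambda/(1+\lambda)$. Hence $\frac1n\sum_i\hat f(\psi_i)^2\ge(1+\lambda)^{-2}=:4\theta$. The leaf of $\psi_i$ contains the spacing to its right. With probability tending to one, at most $2\theta n$ spacings are shorter than $\theta/n$. The excess risk is then at least $2\theta^2$.
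\end{remark}

\subsection{An oracle inequality free of the regression dimension}

In this subsection we assume that $x$ is independent of $\psi$, and that the regression function is $f^*(x,\psi)=\ip{\beta(\psi)}{x}$ with $\beta$ bounded. For a tree $T$ let $b_v=\E[\beta(\psi)\mid\psi\in A_v]$, with $b_v=0$ on cells of probability zero.

\begin{theorem}\label{thm:oracle}
Let $\lambda\le n$. With probability at least $1-2/n$, all proper trees of depth at most $H$ whose thresholds are sample values satisfy
\[
L(\hat f_T)-L(f^*)\le2\|f^*-f_{T,b}\|_{L^2}^2+C\Big(\frac{H\lambda\,\cE(b)}{n}+\frac{H^3\log^4(2nD)}{\lambda}\Big).
\]
\end{theorem}

A component of $\beta$ that is shared by many leaves is counted only once in $\cE(b)$. We give two consequences.

\begin{corollary}\label{cor:bv}
Let $D=1$ and let $\psi$ have a continuous distribution. Suppose $\sup\|\beta\|\le1$ and $\beta$ has total variation at most $1$. Grow PLRT fully with $\lambda=\sqrt n$, allowing only splits that give each child at least a quarter of the node's observations. Then, for every $d$, with probability at least $1-3/n$,
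\[
L(\hat f)-L(f^*)\le Cn^{-1/2}\log^7(2n).
\]
\end{corollary}

Uniformly in $d$, the order $n^{-1/2}$ cannot be improved even for a single linear model of bounded norm; see \cite{Sha}. Thus a tree with $n$ linear models attains, up to logarithms, the minimax rate for one.

Call an estimator \emph{leafwise} if it chooses a tree in any way and then predicts, on each leaf, by a function of $x$ computed by a fixed rule from the observations in that leaf. This includes greedy, pruned and globally optimal trees whose leaves are fitted separately by least squares, ridge regression or the LASSO.

\begin{corollary}\label{cor:sep}
Let $m=2^D$ and $n=\lceil m^{3/2}\rceil$. Let $\psi$ be uniform on $\{0,1\}^D$, let $J$ be independent and uniform on $\{1,\dots,m\}$, and put
\[
x=\frac{e_0+e_J}{\sqrt2}\in\R^{m+1},\qquad y=\frac{\chi(\psi)+a_J}2,\qquad\chi(\psi)=(-1)^{\psi^1+\dots+\psi^D}.
\]
Here the $e_j$ are the standard basis vectors, and $a\in\{-1,1\}^m$ is drawn uniformly once. With probability tending to one as $D\to\infty$, the fully grown PLRT with $\lambda=n^{1/6}$ has risk at most $Cn^{-1/6}\log^7n$. Any leafwise estimator has risk at least $1/32$ with probability tending to one.
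\end{corollary}

\section{Conclusion}\label{sec:conc}

Regularization towards the parent controls the generalization error of a tree without any limit on its number of leaves, and the required penalty is $\min(H,D)^2+\min(H,d)$ up to logarithms. It makes the fully grown greedy tree consistent for additive varying-coefficient models, and it lets the leaves share information that separate fits lose.

Three questions remain. The lower bound in Theorem~\ref{thm:crit}(b) uses a splitting rule designed to overfit, and we have shown that the greedy rule reaches the threshold only in the regime of part (c). The rate $\Psi$ is nearly optimal for the class $\cF$, but for the weights \eqref{eq:fit} we have proved only that the threshold is. Finally, Theorem~\ref{thm:oracle} assumes that $x$ and $\psi$ are independent, and we have not determined how far this can be relaxed.

\appendix

\section{Appendix. Proofs of the main results}

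We write $\kappa=\min(H,D)$ and $h=\min(H,\sqrt\lambda)$. Every cell of a tree of depth at most $H$ is an intersection of at most $2\kappa$ half-spaces.

\subsection{Cutting a tree into pieces}

Fix the sample, a tree with at most $n$ leaves and depth at most $H$, and an integer $1\le\tau\le n$. Let $N(v)$ be $|\cJ_v|$ plus the number of nodes in the subtree at $v$. Then $n<N({\rm root})<3n$. If $v$ has children $v',v''$, then $N(v)=1+N(v')+N(v'')$. Hence $a(v)=\lfloor N(v)/\tau\rfloor$ satisfies $a(v)\ge a(v')+a(v'')$.

The root is a \emph{$\tau$-checkpoint}. Another node $v$ is one if $a(v)\ge1$ and, in addition, either $v$ is a leaf or $a(v)<a(p(v))$. For a checkpoint $u$ other than the root, let $u^-$ be the nearest checkpoint strictly above it and $m_u$ the distance between them. We call $u$ a \emph{successor} of $u^-$. For the root put $m_u=1$ and $w_{u^-}=0$.

The \emph{piece} $P_u$ consists of the nodes whose nearest checkpoint, at or above them, is $u$. Let $I_u$ be the set of indices $i$ whose leaf lies in $P_u$. The sets $I_u$ partition the sample.

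\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(i)] If a checkpoint $u$ is not a leaf, then $|P_u|+|I_u|<3\tau$. Moreover, there is an interior node $z(u)\in P_u$ with $N(u)-N(z(u))<\tau$ such that every successor of $u$ is a child of $z(u)$.
\item[(ii)] There are at most $9n/\tau$ checkpoints.
\item[(iii)] We have $m_u\le\tau$, and $\sum_u\|w_u-w_{u^-}\|^2/m_u\le2\cE(w)$ for all weights $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start at $u$ and move, as long as possible, to a child that is an interior node with the same value of $a$. At each move the other child has $a=0$, so its subtree contains no checkpoint. Let $z(u)$ be the last node reached. Since $a(z(u))=a(u)$, we have $N(u)-N(z(u))\le\tau-1$. Each child of $z(u)$ is either a checkpoint or has $N\le\tau-1$. Thus $|P_u|+|I_u|\le(\tau-1)+1+2(\tau-1)$.

(ii) We show by induction that the subtree at a checkpoint $u$ contains at most $3a(u)-1$ checkpoints. If $u$ has no successor, or a single successor that is a leaf, the count is at most $2$. A single successor that is not a leaf has $a\le a(u)-1$, which gives at most $3a(u)-3$. Two successors $u',u''$ give at most $1+3a(u')+3a(u'')-2\le3a(u)-1$. Finally, $a({\rm root})\le3n/\tau$.

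(iii) The first claim follows from (i), since $N$ strictly decreases along edges. By Cauchy--Schwarz, $\|w_u-w_{u^-}\|^2\le m_u\sum_{u^-\prec v\preceq u}\|\Delta_v\|^2$. Each node $v$ occurs in at most two of these sums, because a checkpoint has at most two successors. \qed
\end{proof}

We will declare the root and possibly some other checkpoints \emph{major}. The \emph{skeleton} consists of the ordered tree of checkpoints, their sets $\cJ_u$, the distances $m_u$, and the list of major checkpoints. It determines the sets $I_u$.

\begin{lemma}\label{lem:count}
For a fixed sample, the logarithm of the number of skeletons is at most $C\kappa(n/\tau)\log(2D\tau)$.
\end{lemma}

\begin{proof}
Visit the checkpoints in depth-first order. For a checkpoint $u$ that has a successor, record:
\begin{enumerate}
\item for each child of $z(u)$, whether it is a major checkpoint, another checkpoint, or neither;
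\item the distance from $u$ to $z(u)$, which is less than $\tau$;
\item for each of the at most $2\kappa$ half-spaces defining $A_{z(u)}$, its coordinate, its direction, and the number of elements of $\cJ_u$ that it excludes;
\item the coordinate of the split at $z(u)$, and which side has fewer observations;
\item the number $s_u$ of observations on that side.
\end{enumerate}
If $u$ has no successor, record only this fact and put $s_u=0$. The numbers in item 3 are less than $\tau$ by Lemma~\ref{lem:pieces}(i). Given $\cJ_u$, item 3 determines $\cJ_{z(u)}$, and items 4 and 5 then determine the index sets of its children. So the records determine the skeleton. Pad them to length $k=\lfloor9n/\tau\rfloor$. Items 1 to 4 allow at most $\big(9(2D\tau)^{2\kappa+1}\big)^k$ possibilities in all.

It remains to count the sequences $(s_u)$. If $j$ distinct nodes each have at least $s$ observations in both children, the tree has $j+1$ disjoint cells with at least $s$ observations each. Hence the $j$-th largest $s_u$ is at most $n/j$. Since $k\ge n/\tau$,
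\[
\prod_u(1+s_u)\le\prod_{j=1}^k\Big(1+\frac nj\Big)=\binom{n+k}{k}\le\big(e(1+\tau)\big)^k .
\]
The sum of $\prod_u(1+s_u)^{-2}$ over all sequences of $k$ nonnegative integers is at most $2^k$. So at most $2^k(e(1+\tau))^{2k}$ sequences occur. \qed
\end{proof}

For an index set $I$, write $S(I)=\sum_{i\in I}\sigma_ix_i$. Then $\E\|S(I)\|^2\le|I|$.

\begin{lemma}\label{lem:max}
For any family of $M$ nonempty index sets, $\E\max_I\|S(I)\|^2/|I|\le4\log(2M)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a standard Gaussian vector in $\R^d$. By $\cosh t\le e^{t^2/2}$ and convexity,
\[
\E e^{\|S(I)\|^2/(4|I|)}=\E e^{\ip{\gamma}{S(I)}/\sqrt{2|I|}}\le\E e^{\sum_{i\in I}\ip{\gamma}{x_i}^2/(4|I|)}\le\frac1{|I|}\sum_{i\in I}\E e^{\ip{\gamma}{x_i}^2/4}\le\sqrt2 .
\]
Sum over the family and apply Jensen's inequality. \qed
\end{proof}

\subsection{Bounds on the Rademacher complexity}

\begin{proof}[of Theorem~\ref{thm:rad}(a)]
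Put $B^2=n/\lambda$, $\tau=\lceil\lambda/h\rceil$ and $\Lambda=\log(2D\lambda)$. Then
\[
1/\tau\le h/\lambda,\qquad\min(3\tau,H)\le6h,\qquad\log(2D\tau)\le2\Lambda .
\]
We use $\tau$-checkpoints. If $\tau>n$, we let the root be the only checkpoint, so that there is a single skeleton.

\emph{Step 1: major checkpoints and rounding.} We attach a vector $\tilde w_s$ to each major checkpoint $s$, in one of two ways.

If $H<4\sqrt{d\lambda}$, only the root is major. Put $\tilde w_{\rm root}=0$ and $H'=H$.

If $H\ge4\sqrt{d\lambda}$, then $\tau=\lceil\sqrt\lambda\,\rceil$. Put $\tau'=\lceil\sqrt d\,\rceil\tau$, so that $\sqrt{d\lambda}\le\tau'\le4\sqrt{d\lambda}\le n$. Since $\tau$ divides $\tau'$, every $\tau'$-checkpoint is a $\tau$-checkpoint. We declare these major. There are at most $k'=9n/\tau'$ of them. Put $H'=3\tau'$ and $\rho^2=\tau'B^2/k'$. Let $\tilde w_s$ be a nearest point to $w_s$ in the lattice $(\rho/\sqrt d)\mathbb Z^d$, so that $\|w_s-\tilde w_s\|\le\rho/2$. With $s^-$ the preceding major checkpoint, Lemma~\ref{lem:pieces}(iii) at scale $\tau'$ gives
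\[
\sum_s\|\tilde w_s-\tilde w_{s^-}\|^2\le4\tau'B^2+2k'\rho^2=6k'\rho^2 .
\]
Given the skeleton, $\tilde w$ is therefore determined by an integer vector with at most $k'd$ entries and squared norm at most $6k'd$. The number of such vectors is at most $e^{6k'd}(\sum_{j\in\mathbb Z}e^{-j^2})^{k'd}\le e^{7k'd}$. Also $k'd/n\le9\sqrt{d\lambda}/\lambda\le3H'/\lambda$.

In both cases $H'\le12\min(H,\sqrt{d\lambda})$, and every node is within distance $H'$ of the nearest major checkpoint at or above it. Group the pairs $(T,w)$ that define $\cF$ according to the skeleton and $\tilde w$. By Lemma~\ref{lem:count}, the number $M$ of groups satisfies
\begin{equation}\label{eq:groups}
\frac{\log M}n\le C\,\frac{\kappa h\Lambda+H'}\lambda .
\end{equation}

\emph{Step 2: decomposition within a group.} Fix a group. Let $l(i)$ be the leaf of observation $i$. Let $u(i)$ and $s(i)$ be the last checkpoint and the last major checkpoint on its path. Both are determined by the skeleton. Write
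\[
w_{l(i)}=\tilde w_{s(i)}+(w_{s(i)}-\tilde w_{s(i)})+(w_{u(i)}-w_{s(i)})+(w_{l(i)}-w_{u(i)}).
\]
The numbers $\ip{\tilde w_{s(i)}}{x_i}$ are the same throughout the group, and adding a constant and then clipping is $1$-Lipschitz. By (F1), the complexity of the group is at most $(R_1+R_2+R_3)/n$. Here $R_j$ is the expected supremum of $\sum_i\sigma_i\ip{\cdot}{x_i}$ for the $j$-th bracket.

\emph{Step 3: the rounding error.} If $H<4\sqrt{d\lambda}$, then $\|w_{\rm root}\|\le B$ gives $R_1\le B\sqrt n$. Otherwise, with $J_s=\{i:s(i)=s\}$,
\[
R_1\le\rho\sum_s\sqrt{|J_s|}\le\rho\sqrt{k'n}=B\sqrt{n\tau'}.
\]
In both cases $R_1\le B\sqrt{nH'}$.

\emph{Step 4: between checkpoints.} For a checkpoint $u$, the set $K_u=\{i:s(i)\prec u\preceq u(i)\}$ is fixed within the group. The second bracket contributes $\sum_u\ip{w_u-w_{u^-}}{S(K_u)}$. By Cauchy--Schwarz, Lemma~\ref{lem:pieces}(iii) and Jensen's inequality,
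\[
R_2\le\sqrt2B\Big(\sum_um_u|K_u|\Big)^{1/2}\le B\sqrt{2nH'}.
\]
The last step holds because $\sum_um_u|K_u|$ is the sum over $i$ of the distances from $s(i)$ to $u(i)$.

\emph{Step 5: inside the pieces.} The third bracket contributes
\begin{equation}\label{eq:fine}
\sum_u\ \sum_{v\in P_u\setminus\{u\}}\ip{\Delta_v}{S(I_u\cap\cJ_v)} .
\end{equation}
By Lemma~\ref{lem:pieces}(i), or trivially if $\tau>n$, only checkpoints with $1\le|I_u|\le3\tau$ contribute. For these, let $X_u$ be the maximum of $\|S(I)\|^2/|I|$ over the nonempty subsets $I$ of $I_u$ cut out by at most $2\kappa$ half-spaces. This family is fixed within the group and has at most $(8D\tau)^{2\kappa}$ members. Lemma~\ref{lem:max} gives $\E X_u\le C\kappa\Lambda$.

Each $i\in I_u$ belongs to $\cJ_v$ for at most $\min(3\tau,H)\le6h$ nodes $v\in P_u\setminus\{u\}$. By Cauchy--Schwarz, \eqref{eq:fine} is at most $B(6h\sum_uX_u|I_u|)^{1/2}$ for every member of the group. Hence $R_3\le CB\sqrt{n\kappa h\Lambda}$.

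Since $B/\sqrt n=\lambda^{-1/2}$, each group has complexity at most $C\sqrt{(\kappa h\Lambda+H')/\lambda}$. If $M=1$ we are done. Otherwise apply (F2), repeating groups if $M<4$, and use \eqref{eq:groups}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rad}(b)]
Note that $H\ge12$. Let $m,g$ be positive integers at most $H/6$, to be chosen. Put $r=\lceil g/m\rceil$, so that $g\le mr\le n/3$. Put $k=\lfloor n/(3mr)\rfloor\ge n/(6mr)$. The sample has $k$ blocks, each with $m$ types and $r$ observations of each type. The remaining observations have $x=0$.

Our trees first separate the blocks by a balanced tree with zero weights. They then make at most $m+g$ splits in each block. So they have depth at most $H$ and at most $k(m+g+1)\le n$ leaves. An \emph{idle} split sends all observations to one child, while the empty child keeps its parent's weight.

\emph{First construction.} Take $m=\lceil\kappa/12\rceil$ and $g=\lceil h/12\rceil\le\sqrt\lambda$. Type $j$ of block $b$ has $x=e_1$ and $\psi=be_1+e_j/2$, so within a block any type can be removed by one split. Given $\sigma$, remove the types whose signs have a negative sum, keeping zero weights. Then raise the weight of the rest to $\alpha e_1$ in $g$ equal steps, using idle splits. The energy is $k\alpha^2/g$, which is at most $n/\lambda$ for $\alpha^2=\min(1,mrg/\lambda)$. Khintchine's inequality gives
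\[
\Rad(\cF)\ge\frac{km\alpha}n\,\E(\sigma_1+\dots+\sigma_r)_+\ge\frac{c\alpha}{\sqrt r}.
\]
Since $1/r\ge\frac12\min(1,m/g)$ and $m/g\ge mg/\lambda$, this is at least $c\min(1,\sqrt{\kappa h/\lambda})$.

\emph{Second construction.} Take $g=\lceil\min(H,\sqrt{d\lambda})/12\rceil\le\sqrt{d\lambda}$ and $m=\min(d,g)$. Type $j$ of block $b$ has $x=e_j$ and $\psi=be_1$. In each block, move in $g$ equal idle steps to the vector whose $j$-th entry is $\alpha$ times the sign of the sum of the $\sigma_i$ of type $j$. The energy is at most $km\alpha^2/g$, which is at most $n/\lambda$ for $\alpha^2=\min(1,rg/\lambda)$. Again $\Rad(\cF)\ge c\alpha/\sqrt r$. Since $1/r\ge\frac12\min(1,d/g)$ and $d/g\ge g/\lambda$, this is at least $c\min(1,\sqrt{g/\lambda})$.

The larger of the two bounds is at least $c\min(1,\Psi)$. \qed
\end{proof}

\subsection{The critical penalty}

\begin{proof}[of Theorem~\ref{thm:crit}]
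(a) For $\lambda<\Gamma$ the claims are trivial, since the loss is at most $4$. For $\lambda\ge\Gamma$,
\[
\Psi^2\le\kappa/\sqrt\lambda+\min\big(H/\lambda,\sqrt{d/\lambda}\big)\le2\sqrt{\Gamma/\lambda}.
\]
Combine Lemma~\ref{lem:energy}, Theorem~\ref{thm:rad}(a) and (F1).

(b) Let $y$ be a uniform sign independent of $(x,\psi)$. Then $L(\hat f_T)=1+\|\hat f_T\|_{L^2}^2$, and $L_n(\hat f_T)\le1$ by Lemma~\ref{lem:energy}.

In both constructions below $x$ is a basis vector, so \eqref{eq:fit} acts on each coordinate separately and all coordinates stay in $[-1,1]$. If a node has $q$ observations with $x=e_j$, all labelled $+1$, then its update multiplies $1-w^j$ by $(1+q/\lambda)^{-1}$.

Let $(x,\psi)$ be uniform on $km$ atoms $(b,j)$, with $k=\lceil n/m\rceil$ blocks $b$ and $m\le\lceil H/2\rceil$ types $j$. Call an atom \emph{good} if it holds exactly one observation and that observation has label $+1$. Since $n\le km\le2n$, an atom is good with probability at least $1/(4e)=:2p$. The number $G$ of good atoms in a block is at most $m$, so $G\ge pm$ with probability at least $p$.

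The tree separates the occupied blocks by a balanced tree. In each block it then removes the occupied atoms one at a time. It is proper and has depth at most $H$. We show that, when $G\ge pm$, at least $G/2$ atoms of the block receive a prediction of at least $1/2$. This gives $\E\|\hat f_T\|_{L^2}^2\ge p^2/8$. Since $\lambda\le c\Gamma$, one of the following cases applies.

Suppose $\lambda\le2c\kappa^2$. Take $m=\lceil\kappa/2\rceil$, $x=e_1$ and $\psi=be_1+e_j/2$. Remove the good atoms last. The chain then passes through nodes with $G,G-1,\dots,\lceil G/2\rceil$ observations, all labelled $+1$. At the last of these,
\[
1-w^1\le2\Big(1+\frac G{2\lambda}\Big)^{-G/2}\le\frac2{1+G^2/(4\lambda)}\le\frac12,
\]
because $G^2\ge12\lambda$ for small $c$. Later updates do not decrease $w^1$.

Suppose $\lambda\le2c\min(H,d)$. Take $m=\lceil\min(H,d)/2\rceil$, $x=e_j$ and $\psi=(b+\frac j{m+1})e_1$. Remove the atoms from left to right. Let the $t$-th good atom have type $j$. Its path ends with at least $t$ nodes in which it holds the only observation with $x=e_j$. So its leaf has $1-w^j\le2/(1+t/\lambda)$. This is at most $1/2$ for $t\ge G/2$, because $G\ge6\lambda$ for small $c$.

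(c) Let $\psi$ be uniform on $\{e_1,\dots,e_D\}$, with $y$ as before. With probability at least $1/2$ the $\psi_i$ are distinct. Every split then removes one observation, and all unseen values of $\psi$ follow the remaining chain to its end. By symmetry, assume $\sum_iy_i>0$.

At a node of the chain, let $q$ be the number of observations, $w$ the weight, and $r$ the sum of the residuals $y_i-w$. At the root, $w>0$ and $r=\lambda w>0$. If an observation with label $y$ is removed, the criterion equals the node's current loss minus
\[
\frac{(y-w)^2}{1+\lambda}+\frac{(r-y+w)^2}{q-1+\lambda}.
\]
The value at $y=-1$ exceeds that at $y=1$ by $4w/(1+\lambda)+4(r+w)/(q-1+\lambda)>0$. So the greedy rule removes a negative observation if there is one. After this removal $w$ increases, and the new residual sum is $\lambda(r+1+w)/(q-1+\lambda)>0$. By induction all negative observations are removed first.

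The chain ends with nodes of $G,G-1,\dots,1$ positive observations, where $G>n/2$. At its last leaf, $1-w\le(1+G^2/(2\lambda))^{-1}\le1/2$. That leaf has probability at least $1/2$, so $\E L(\hat f_T)\ge1+1/16$. \qed
\end{proof}

\subsection{Consistency}

\begin{lemma}\label{lem:train}
For every sample, every $g\in\mathcal A$ and every $1\le K\le H$, the PLRT output satisfies
\[
L_n(\hat f)\le L_n(g)+10V(g)^2/K+80K^32^K\eta_n .
\]
\end{lemma}

\begin{proof}
For each box $A$ choose $u_A$ with $Q_A(u_A)-Q_A^*+\lambda\|u_A\|^2\le n\eta_n$. Strong convexity in \eqref{eq:fit}, with $u=u_{A_v}$, gives
\[
\lambda\|u-w_v\|^2\le Q_v(u)-Q_v(w_v)+\lambda\|u-w_{p(v)}\|^2\le n\eta_n+\lambda\|u-w_{p(v)}\|^2 .
\]
Hence $\|w_v\|\le\|w_{p(v)}\|+3\sqrt{n\eta_n/\lambda}$. So $\lambda\|w_v\|^2\le9K^2n\eta_n$ at depths less than $K$. For such $v$ and any box $A$, testing with $u_A$ gives
\begin{equation}\label{eq:near}
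Q_A^*\le\min_w\big(Q_A(w)+\lambda\|w-w_v\|^2\big)\le Q_A^*+20K^2n\eta_n .
\end{equation}
The same holds with $0$ in place of $w_v$. Thus, in the first $K$ levels, the chosen split minimizes the sum of the children's values $Q^*$ up to an error $40K^2n\eta_n$.

We now follow \cite{KT}. Write $V=V(g)$ and assume $V>0$; otherwise use any positive number as $V$ and let it tend to zero. Let $\phi_v$ be $Q_v^*$ minus the squared error of $g$ on $\cJ_v$. Let $r_i$ be the least squares residuals on $\cJ_v$, so that $\sum r_ix_i=0$. For each half-space in \eqref{eq:g}, let $\gamma_k$ be the sum of $r_ix_i$ over the observations of $\cJ_v$ in it. Then
\[
\phi_v\le2\sum_{i\in\cJ_v}r_i\,g(x_i,\psi_i)=2\sum_k\ip{\theta_k}{\gamma_k}\le2V\max_k\|\gamma_k\|.
\]
If $\gamma_k\ne0$, its half-space divides $\cJ_v$ into two nonempty parts, as some admissible split does. Adding $\gamma_k/|\cJ_v|$ to the least squares vector on that half-space lowers the loss by at least $\|\gamma_k\|^2/|\cJ_v|$. So the best split lowers $Q^*$ by at least $(\phi_v)_+^2/(4V^2|\cJ_v|)$. If $v$ admits no split, then $\phi_v\le0$.

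Let $\mathcal P_t$ consist of the nodes of depth $t$ and the leaves of smaller depth. The numbers $\Phi_t=\frac1n\sum_{v\in\mathcal P_t}\phi_v$ are nonincreasing. Put $\rho=40K^22^K\eta_n$. By Cauchy--Schwarz,
\[
\Phi_{t+1}\le\Phi_t-\frac{(\Phi_t)_+^2}{4V^2}+\rho\qquad(t<K).
\]
If $\Phi_K>V\sqrt{8\rho}$, then $\Phi_{t+1}\le\Phi_t-\Phi_t^2/(8V^2)$ for all $t<K$. In that case $1/\Phi_t$ grows by at least $1/(8V^2)$ at each step, and $\Phi_K\le8V^2/K$. In either case,
\[
\Phi_K\le8V^2/K+V\sqrt{8\rho}\le10V^2/K+K\rho .
\]
Finally, \eqref{eq:energy} and \eqref{eq:near} give $L_n(\hat f)\le\frac1n\sum_{v\in\mathcal P_K}Q_v(w_v)\le L_n(g)+\Phi_K+\rho$. \qed
\end{proof}

\begin{lemma}\label{lem:eta}
For a fixed distribution, if $\lambda_n/n\to0$ then $\eta_n\to0$ almost surely.
\end{lemma}

\begin{proof}
Consider the sets $\{\psi\in A,\ x\in U\}$, where $A$ is a product of arbitrary intervals and $U$ is a linear subspace of $\R^d$. They form a VC class. So, almost surely, the empirical means of their indicators multiplied by $y^2$, $yx$ or $xx^\top$ converge uniformly to the expectations. We work on this event.

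Let $A_n$ attain the maximum in $\eta_n$. Every subsequence has a further subsequence along which all endpoints of $A_n$ are monotone. Along it, $\mathbf 1_{A_n}\to\mathbf 1_A$ pointwise for some product of intervals $A$. It suffices to show that $\eta_n\to0$ along this subsequence.

Put $\Sigma=\E[\mathbf 1_Axx^\top]$ and $\mu=\E[\mathbf 1_Ayx]$, and let $U$ be the range of $\Sigma$. Then $x\in U$ almost surely on $\{\psi\in A\}$. Let $u\in U$ minimize $\E[\mathbf 1_A(y-\ip ux)^2]$, with minimum $q$. By dominated convergence, the empirical moments over $\{\psi\in A_n\}$ converge to $\E[\mathbf 1_Ay^2]$, $\mu$ and $\Sigma$. So do those over $\{\psi\in A_n,\ x\in U\}$.

The first convergence gives $Q_{A_n}(u)/n\to q$. Discarding the observations with $x_i\notin U$ can only lower $Q_{A_n}^*$, and what remains is a least squares problem on $U$. Since $\Sigma$ is positive definite on $U$, the second convergence gives $\liminf Q^*_{A_n}/n\ge q$. Together with $\lambda_n\|u\|^2/n\to0$, this proves the claim. \qed
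\end{proof}

\begin{proof}[of Theorem~\ref{thm:cons}]
Part (a) follows from Lemma~\ref{lem:train} and Theorem~\ref{thm:crit}(a). For (b), we have $\Gamma\le D^2+d$, so $\varepsilon(\lambda_n)\to0$. Theorem~\ref{thm:crit}(a) with $\delta=n^{-2}$ and the Borel--Cantelli lemma give $\limsup(L(\hat f)-L_n(\hat f))\le0$ almost surely. For fixed $g$ and $K$, Lemmas~\ref{lem:train} and~\ref{lem:eta} then give $\limsup L(\hat f)\le L(g)+10V(g)^2/K$ almost surely. Let $K\to\infty$, and then let $g$ run through a minimizing sequence. \qed
\end{proof}

\subsection{The oracle inequality and its consequences}

For weights $z$ on a tree $T$, define the Euclidean norm $\|z\|_T$ by
\[
\|z\|_T^2=\sum_if_{T,z}(x_i,\psi_i)^2+\lambda\cE(z).
\]

\begin{lemma}\label{lem:impulse}
Let $T$ have depth at most $H$, let $w$ be given by \eqref{eq:fit}, and let $b$ be any weights. Put $\xi_v=\sum_{i\in\cJ_v}(y_i-\ip{b_v}{x_i})x_i$. Then
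\[
\|w-b\|_T^2\le2(H+1)\Big(\lambda\cE(b)+\frac1\lambda\sum_v\|\xi_v\|^2\Big).
\]
\end{lemma}

\begin{proof}
Put $z=w-b$ and $\Sigma_v=\sum_{i\in\cJ_v}x_ix_i^\top$. The normal equations of \eqref{eq:fit} become
\[
(\Sigma_v+\lambda I)z_v=\lambda(z_{p(v)}+\zeta_v),\qquad\zeta_v=\xi_v/\lambda-(b_v-b_{p(v)}).
\]
By linearity $z=\sum_vz^{(v)}$, where $z^{(v)}$ solves this system with every $\zeta_u$, $u\ne v$, replaced by zero. It vanishes outside the subtree at $v$, and below $v$ it follows \eqref{eq:fit} with zero labels. Its value at $v$ is $\theta=\lambda(\Sigma_v+\lambda I)^{-1}\zeta_v$. So \eqref{eq:energy} gives
\[
\|z^{(v)}\|_T^2\le\theta^\top(\Sigma_v+\lambda I)\theta\le\lambda\|\zeta_v\|^2 .
\]
Nodes of equal depth have disjoint subtrees, so their $z^{(v)}$ are orthogonal. Summing over the at most $H+1$ depths gives $\|z\|_T^2\le(H+1)\lambda\sum_v\|\zeta_v\|^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:oracle}]
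A cell is described by at most $H$ triples of a coordinate, a direction and an observation. There are at most $(2nD+1)^H$ descriptions. Fix one. Condition on the observations it names, which fixes the cell $A_v$ and the vector $b_v$. Condition also on which other observations fall in $A_v$.

The terms of $\xi_v$ from these other observations are independent. They are centred, because independence of $x$ and $\psi$ gives $\E[yx\mid\psi\in A_v]=\E[xx^\top]b_v$. Independence also shows that $\ip{b_v}{x}$ is an average of values of $f^*(x,\cdot)$, or zero. So all terms of $\xi_v$ have norm at most $2$. The named observations contribute at most $2\min(H,|\cJ_v|)\le2\sqrt{H|\cJ_v|}$ to its norm. By (F4) and a union bound, with probability at least $1-1/n$, all these cells satisfy $\|\xi_v\|^2\le CH|\cJ_v|\log(2nD)$.

Since $\sum_v|\cJ_v|\le(H+1)n$, Lemma~\ref{lem:impulse} gives, for $z=w-b$,
\begin{equation}\label{eq:z}
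\frac{\|z\|_T^2}n\le C\Big(\frac{H\lambda\cE(b)}n+\frac{H^3\log(2nD)}\lambda\Big).
\end{equation}
If $\|z\|_T^2>n$, the theorem holds for a large enough $C$, because the excess risk is at most $4$. Otherwise $\cE(z)\le n/\lambda$, so $\bar f_{T,z}\in\cF$. Apply (F3) and Theorem~\ref{thm:rad}(a), with $\Psi^2\le2H^2/\lambda$. On an event of probability at least $1-1/n$ that does not depend on $T$,
\[
\|\bar f_{T,z}\|_{L^2}^2\le2\|z\|_T^2/n+CH^2\log^4(2nD)/\lambda .
\]
Since $|f_{T,b}|\le1$ almost surely, we have $|\hat f_T-f_{T,b}|\le\min(2,|f_{T,z}|)\le2|\bar f_{T,z}|$. Therefore
\[
L(\hat f_T)-L(f^*)=\|\hat f_T-f^*\|_{L^2}^2\le2\|f_{T,b}-f^*\|_{L^2}^2+8\|\bar f_{T,z}\|_{L^2}^2,
\]
and \eqref{eq:z} completes the proof. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:bv}]
The median split is always allowed, so each leaf holds one observation. The depth is at most $\log_{4/3}n$, so Theorem~\ref{thm:oracle} applies with $H\le C\log n$. Almost surely all cells have positive probability.

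Let $V_v$ be the variation of $\beta$ on $A_v$. Then $\sum V_v^2\le1$ over any family of disjoint cells. Since $\|b_v-b_{p(v)}\|\le V_{p(v)}$, we get $\cE(b)\le1+2H$. By the usual bound on the largest uniform spacing, with probability at least $1-1/n$ every interval with only one observation has probability at most $C\log(2n)/n$. Then
\[
\|f^*-f_{T,b}\|_{L^2}^2\le\sum_{l\in\partial T}\mathbb P(\psi\in A_l)V_l^2\le C\log(2n)/n .
\]
Substitute these bounds into Theorem~\ref{thm:oracle}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:sep}]
Here $\beta(\psi)=(\chi(\psi),a)/\sqrt2$ and $L(f^*)=0$. With probability tending to one, every vertex of the cube is observed. A fully grown tree then has depth $D$, and each leaf contains one vertex. Parity has mean zero on every subcube with more than one vertex. So $b_v=(0,a)/\sqrt2$ at interior nodes, $f_{T,b}=f^*$, and $\cE(b)=m\le n^{2/3}$. Theorem~\ref{thm:oracle} with $H=D$ gives the upper bound.

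Now take a leafwise estimator. A leaf with more than one vertex is a subcube on which $\chi$ is a uniform sign independent of $x$. The conditional risk there is at least $1/4$.

For a single vertex, consider the function that the leaf rule computes from the observations at that vertex. With probability at least $1-Ce^{-cm}$ there are at most $m/2$ such observations. Given them, the signs $a_j$ of the at least $m/2$ unseen indices are independent and uniform. For each of these indices the squared error is at least $1/4$ with probability at least $1/2$, independently. So, with probability at least $1-Ce^{-cm}$, at least $m/8$ indices have such an error, and the conditional risk is at least $1/32$. A union bound makes this hold at all $m$ vertices at once, and hence whichever tree is chosen. \qed
\end{proof}

\end{document}
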